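# NEWTON'S METHOD FOR SINGULAR SYSTEMS IN ARBITRARY NORMS: A CONVERGENCE CRITERION THAT IS SHARP UP TO A CONSTANT FACTOR

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We consider Newton's method with the Moore–Penrose inverse for finite-dimensional systems with constant rank derivatives. The initial residual and the Lipschitz and center-Lipschitz constants are measured in arbitrary norms. For every pair of norms and every nonzero deficient rank we determine, up to an absolute factor, the largest residual for which these data guarantee convergence. In the $\ell_1$-norm, with equal Lipschitz constants, $i$ unknowns and $j=i^\nu<i$ equations, the best Kantorovich constant has order $i^{-\kappa(\nu)}$, where $\kappa$ is piecewise linear with infinitely many corners. A quadratic example shows that the Euclidean criterion of Argyros and Hilout, which they illustrate in the $\ell_1$-norm, is not valid in that norm.

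## 1. INTRODUCTION

This paper deals with the iterative solution of the equation

$$F'(x)^+F(x)=0. \tag{1.1}$$

Here $F$ is a $C^1$ map from an open convex subset of $\mathcal X$ into $\mathcal Y$, the spaces $\mathcal X$ and $\mathcal Y$ are real Euclidean of dimensions $i$ and $j$, and $A^+$ is the Moore–Penrose inverse of $A$. Newton's method, in the form given by Ben-Israel [2], is

$$x_{n+1}=x_n-F'(x_n)^+F(x_n)\qquad(n\ge0). \tag{1.2}$$

The system is called singular when $F'$ has constant rank $r<\min\{i,j\}$.

Semilocal theorems for singular systems were proved by Dedieu and Kim [4] and by Xu and Li [15]. Argyros and Hilout [1] refined the latter by using a center-Lipschitz constant $L_0$ along with the Lipschitz constant $L$. Their criterion involves only $L_0\beta$, $L\beta$ and $K$, where

$$\beta=\|F'(x_0)^+\|\,\|F(x_0)\|,\qquad K=\|F'(x_0)^+\|\,\|F'(x_0)\|.$$

Their proof uses Wedin's perturbation bound [14] for the spectral norm, but their numerical illustration [1, Example 4.2] is computed in the $\ell_1$-norm. We ask what the best criterion is when the norms are not the Euclidean ones.

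To our knowledge, earlier work does not answer this. The theorems in [6], [7], [8], [10] treat nonzero residuals by assuming a further inequality for $F'(y)^+(I-F'(x)F'(x)^+)F(x)$. Nashed and Chen [11] work in Banach spaces, with outer inverses in place of $F'(x)^+$. Polyak and Tremba [13] allow arbitrary norms for surjective derivatives, with a step that is minimal in the chosen norm. Both of these approaches change the iteration.

Let $|\cdot|$ be the Euclidean norms that define (1.2), and let $\|\cdot\|$ be the norms in which the hypotheses are stated. The distortions in the unknowns and in the equations are

$$D=\frac{\max_{|x|=1}\|x\|}{\min_{|x|=1}\|x\|}\quad(x\in\mathcal X),\qquad E=\frac{\max_{|y|=1}\|y\|}{\min_{|y|=1}\|y\|}\quad(y\in\mathcal Y).$$

Passing to a Euclidean theorem by equivalence of norms replaces $L\beta$ by $D^2E^2L\beta$. We show that the right quantity is $\Theta\beta$, where

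$$\Theta=\sup_{n\ge0}\Theta_n,\qquad \Theta_n=\Big(DL_0\,(DEL_0)^{2n}\,(E^2L)^{n(n-1)/2}\Big)^{\frac{2}{(n+1)(n+2)}}. \tag{1.3}$$

The following statements hold for all norms, all constants $0<L_0\le L$ and all ranks $1\le r<\min\{i,j\}$.

- (a) If $\Theta\beta\le1/100$, and the rank and Lipschitz conditions hold on an explicit ball, then (1.2) converges, whatever the value of $K$.
- (b) If $\Theta\beta\ge2\cdot10^6$, then (1.2) fails to converge for some system that satisfies the conditions on all of $\mathcal X$.
- (c) Our bound on $\|x^*-x_0\|$ in (a), where $x^*$ is the limit, is optimal up to multiplying $\beta$ by an absolute constant.

The numerical constants are far apart and have not been optimized. We treat constant $L_0$ and $L$ only, and not the more general averages of [1], [15].

The two ends of (1.3) come from systems of full rank. The term $\Theta_0=DL_0$ governs the case $r=j<i$, and $\lim\Theta_n=E^2L$ governs the case $r=i<j$. The other terms arise only for singular systems. A nonzero residual makes the corrections decay only linearly, and each correction can multiply the distance already travelled along the level sets of $F$. The term $\Theta_n$ records $n$ such multiplications. For example, in the $\ell_1$-norm with $i=j^2$ and $L_0=L$, the admissible size of $L\beta$ has order $i^{-1/2}$ if $r=j$, and order $i^{-2/3}$ if $r=j-1$.

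Section 2 contains the lemmas that replace the Euclidean perturbation bounds. Section 3 proves (a)–(c). Section 4 treats full rank, the role of $L_0$, the $\ell_p$-norms and a numerical example.

## 2. PRELIMINARY RESULTS

Multiplying an inner product by a constant does not change Moore–Penrose inverses. We may therefore assume that

$$|x|\le\|x\|\le D|x|\quad(x\in\mathcal X),\qquad |y|\le\|y\|\le E|y|\quad(y\in\mathcal Y), \tag{2.1}$$

with all four bounds attained. Operator norms and the open balls $U(x_0,R)$ refer to $\|\cdot\|$. Orthogonality refers to the inner products. Recall that $A^+A$ and $AA^+$ are the orthogonal projections onto $(\operatorname{Ker}A)^\perp$ and $\operatorname{Im}A$.

**Definition 2.1.** Let $0<L_0\le L$ and $\beta>0$. A $C^1$ map $F$ satisfies *conditions* (C) on an open convex set $\Omega\ni x_0$ if, for all $x,y\in\Omega$,

$$\operatorname{rank}F'(x)\le\operatorname{rank}F'(x_0)=r,\qquad r\ge1,\qquad \|F'(x_0)^+\|\,\|F(x_0)\|\le\beta,$$

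$$\|F'(x_0)^+\|\,\|F'(x)-F'(x_0)\|\le L_0\|x-x_0\|,$$

$$\|F'(x_0)^+\|\,\|F'(x)-F'(y)\|\le L\|x-y\|.$$

**Remark 2.2.** On a ball, these are the hypotheses of [1, Application 4.1], with $\beta$ allowed to be an upper bound. The setting also covers weighted Moore–Penrose inverses [3]. For these, take the standard Euclidean norms as $\|\cdot\|$ and put the weights into the inner products.

In Lemmas 2.3–2.5 we write $A=F'(x_0)$ and assume $x_0=0$ and $\|A^+\|=1$. This is achieved by a translation and by multiplying $F$ by a constant. We also assume that (C) holds on $U=U(0,3R)$, where $L_0R\le1/12$. Put

$$V=(\operatorname{Ker}A)^\perp,\qquad B(x)=F'(x)|_V,\qquad g(x)=A^+(F(x)-F(0))\in V.$$

**Lemma 2.3.** *For $x\in U$ and $v\in V$,*

$$\|A^+B(x)v-v\|\le L_0\|x\|\,\|v\|\le\tfrac14\|v\|. \tag{2.2}$$

*Moreover, $B(x)$ is injective, $\operatorname{Im}B(x)=\operatorname{Im}F'(x)$, and*

$$\|F'(x)^+F'(x)v\|\le(1+D^2L_0\|x\|)\,\|v\|. \tag{2.3}$$

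*Proof.* Since $A^+Av=v$, the center-Lipschitz condition gives (2.2). Hence $B(x)$ has rank $r$, and the rank condition gives the equality of the images.

Let $k=v-F'(x)^+F'(x)v$, the orthogonal projection of $v$ onto $\operatorname{Ker}F'(x)$. Then

$$D^{-2}\|k\|^2\le|k|^2=\langle k,v\rangle=\langle A^+Ak,v\rangle=\langle A^+(A-F'(x))k,v\rangle\le L_0\|x\|\,\|k\|\,\|v\|.$$

This gives (2.3). $\square$

**Lemma 2.4.** *Let $x,x'\in U$ and $N\perp\operatorname{Im}B(x')$. Then*

$$\|B(x)^+N\|\le2E^2\,\|F'(x)-F'(x')\|\,|N|, \tag{2.4}$$

$$\|B(x)^+\|\le1+4E^2L_0\|x\|. \tag{2.5}$$

*Proof.* Write $B=B(x)$. By (2.1) and (2.2), $\|v\|\le\frac43E|Bv|$ for $v\in V$. In particular $\|B^+y\|\le\frac43E|y|$ for all $y\in\mathcal Y$. For $v=B^+N$ we have

$$\frac{9}{16E^2}\|v\|^2\le|Bv|^2=\langle Bv,N\rangle=\langle(B-B(x'))v,N\rangle\le\|F'(x)-F'(x')\|\,\|v\|\,|N|,$$

which proves (2.4).

Given $y\in\mathcal Y$, put $v=A^+y$ and $N_0=y-Av\perp\operatorname{Im}B(0)$. Then $y=Bv+(A-B)v+N_0$, with $\|v\|\le\|y\|$ and $|N_0|\le\|y\|$. Therefore

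$$\|B^+y\|\le\big(1+\tfrac43EL_0\|x\|+2E^2L_0\|x\|\big)\|y\|,$$

and (2.5) follows. $\square$

The iterates may move too far for Lemma 2.4 to be useful at the iterates themselves. We shall apply it at other points of the same level sets. These are supplied by a quantitative form of the rank theorem.

**Lemma 2.5.** *For $v,v'\in V\cap U$,*

$$\|v-v'\|\le\tfrac43\|g(v)-g(v')\|. \tag{2.6}$$

*If $\|x\|\le R$ and $\|g(x)\|\le R$, there is $\hat x\in V\cap U$ such that*

$$F(\hat x)=F(x),\qquad \operatorname{Im}F'(\hat x)=\operatorname{Im}F'(x).$$

*Proof.* Write $g(y)=A^+Ay+h(y)$. On $U$ we have $\|h'(y)\|\le L_0\|y\|\le\frac14$ and $\|h(y)\|\le\frac12L_0\|y\|^2$. The first bound gives (2.6).

For $t\in[0,1]$ and $v\in V$, the equation $g(tx+v)=g(x)$ is equivalent to

$$v=(1-t)g(x)+t\,h(x)-h(tx+v).$$

On the set $\{v\in V:\|v\|\le\frac32R\}$ the right side is a $\frac14$-contraction, and its norm is at most $R+\frac{29}{8}L_0R^2\le\frac32R$. Its fixed point $v(t)$ is continuous in $t$, and $v(1)=0$. Thus the path $tx+v(t)$ joins $\hat x=v(0)$ to $x$ inside one level set of $g$.

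By (2.2), $g:U\to V$ is a submersion. Also $\operatorname{Ker}F'(y)\subseteq\operatorname{Ker}g'(y)$, and both have codimension $r$, so they coincide. Hence, near each point, $F=\Phi\circ g$ for some $C^1$ map $\Phi$, and $\operatorname{Im}F'(y)=\operatorname{Im}\Phi'(g(y))$. Both $F$ and $\operatorname{Im}F'$ are therefore locally constant, and so constant, along the path. $\square$

The last lemma lets us place the same examples in every pair of norms.

**Lemma 2.6.** *If $i\ge2$, there are orthonormal $a_1,a_2\in\mathcal X$ with*

$$\|a_1\|\le3,\qquad\|a_2\|=D,\qquad D|\langle a_2,x\rangle|\le\|x\|\quad(x\in\mathcal X).$$

*If $j\ge2$, there are $b_1,b_2\in\mathcal Y$ with the same properties, with $E$ in place of $D$.*

*Proof.* Choose $a_2$ with $|a_2|=1$ and $\|a_2\|=D$. By the Hahn–Banach theorem there is $\phi$ with $\langle\phi,a_2\rangle=D$ and $|\langle\phi,x\rangle|\le\|x\|\le D|x|$ for all $x$. Then $|\phi|\le D$, which forces $\phi=Da_2$.

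If $D\le3$, any unit vector $a_1\perp a_2$ will do. Otherwise take $a$ with $|a|=\|a\|=1$ and put $a'=a-\langle a,a_2\rangle a_2$. Since $|\langle a,a_2\rangle|\le1/D$, we have $\|a'\|\le2$ and $|a'|^2\ge8/9$. Take $a_1=a'/|a'|$. $\square$

## 3. SEMILOCAL CONVERGENCE AND DIVERGENCE OF NEWTON'S METHOD

**Definition 3.1.** Let $\Theta_n$ and $\Theta$ be given by (1.3). For $0\le t<1/(E^2L)$ put

$$\Gamma(t)=\prod_{k=0}^\infty\Big(1+(DEL_0t)^2(E^2Lt)^k\Big).$$

Since $1+2n+n(n-1)/2=(n+1)(n+2)/2$, each $\Theta_n$ is a weighted geometric mean of $DL_0$, $DEL_0$ and $E^2L$. Also $\Theta_0=DL_0$ and $\Theta_n\to E^2L$. Hence

$$\max\{DL_0,E^2L\}\le\Theta\le\max\{DEL_0,E^2L\}. \tag{3.1}$$

**Theorem 3.2.** *Assume $\Theta\beta\le1/100$, and put $R=3\beta\,\Gamma(4\beta)$. Then $R\le1/(30DL_0)$. If $F$ satisfies* (C) *on $U(x_0,3R)$, the sequence* (1.2) *is well defined and converges to a solution $x^*$ of* (1.1), *with*

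$$\|x^*-x_0\|\le\sum_{n\ge0}\|x_{n+1}-x_n\|\le R,\qquad \|x_{n+1}-x_n\|\le2D\,4^{-n}\|x_1-x_0\|. \tag{3.2}$$

*Moreover,* (1.1) *has a solution within distance $3\beta$ of $x_0$.*

*Proof.* Normalize as in Section 2. Put $q=E^2L\beta$ and $q_0=E^2L_0\beta$, so that $q_0\le q\le1/100$ by (3.1).

*Step 1: the radius.* We claim that

$$DL_0R\le\tfrac1{30},\qquad L_0R^2\le\tfrac18\beta. \tag{3.3}$$

For $a\ge0$ and $0<b<1$, expanding the product gives

$$\prod_{k\ge0}(1+ab^k)\le\sum_{n\ge0}a^nb^{n(n-1)/2}(1-b)^{-n}.$$

Hence

$$4\beta DL_0\,\Gamma(4\beta)\le\sum_{n\ge0}\frac{(4\beta\Theta_n)^{(n+1)(n+2)/2}}{(1-4q)^n}\le\sum_{n\ge0}25^{-1-2n}\Big(\frac{25}{24}\Big)^n=\frac{24}{599}.$$

So $DL_0R\le18/599<1/30$.

If $D^2L_0\beta\ge1/100$, then $L_0R^2=(DL_0R)^2/(D^2L_0)\le\beta/9$. Otherwise $(DEL_0\beta)^2=D^2L_0\beta\,q_0\le10^{-4}$. In that case $\Gamma(4\beta)\le1.01$ and $L_0R^2\le10L_0\beta^2\le\beta/10$. This proves (3.3). In particular, Lemmas 2.3–2.5 apply.

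*Step 2: the induction hypothesis.* Put

$$s_k=\|x_{k+1}-x_k\|,\qquad\rho_k=\sum_{l<k}s_l,\qquad T_k=F'(x_k)(x_{k+1}-x_k),\qquad\delta_k=\|A^+T_k\|,$$

$$N_k=F(x_k)+T_k,\qquad\varepsilon_k=F(x_{k+1})-N_k.$$

Then $-T_k$ and $N_k$ are the orthogonal projections of $F(x_k)$ onto $\operatorname{Im}F'(x_k)$ and its complement, and $\delta_0=s_0\le\beta$. We prove by induction that

$$\rho_n\le R,\qquad\sum_{k<n}\delta_k\le\tfrac32\beta. \tag{3.4}$$

This is trivial for $n=0$. Assume it for some $n$. For $k<n$, the center-Lipschitz condition gives

$$\|\varepsilon_k\|\le L_0(2\rho_k+\tfrac12s_k)s_k\le L_0(\rho_{k+1}^2-\rho_k^2). \tag{3.5}$$

Thus $\sum_{k<n}\|\varepsilon_k\|\le L_0R^2\le\beta/8$. We also have

$$|F(x_{k+1})|\le|F(x_k)|+\|\varepsilon_k\|,\qquad g(x_{k+1})-g(x_k)=A^+(T_k+\varepsilon_k).$$

It follows that $|N_k|\le\frac98\beta$ and $\|g(x_k)\|\le2\beta\le R$ for $k\le n$. Lemma 2.5 now provides points $\hat x_0=0,\hat x_1,\dots,\hat x_n$, and (2.6) gives

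$$\|\hat x_k\|\le3\beta\quad(k\le n),\qquad\|\hat x_{k+1}-\hat x_k\|\le\tfrac43(\delta_k+\|\varepsilon_k\|)\quad(k<n).$$

*Step 3: the numbers $\delta_k$.* Let $B_k=B(\hat x_k)$. Its image is $\operatorname{Im}F'(x_k)$. So, for $k<n$, we have $N_k\perp\operatorname{Im}B_k$ and $T_{k+1}=-B_{k+1}B_{k+1}^+(N_k+\varepsilon_k)$. By (2.2) and Lemma 2.4,

$$\delta_{k+1}\le\tfrac54\Big(2E^2L\cdot\tfrac43(\delta_k+\|\varepsilon_k\|)\cdot\tfrac98\beta+(1+12q)\|\varepsilon_k\|\Big)\le4q\,\delta_k+2\|\varepsilon_k\|. \tag{3.6}$$

For $k=0$ the factor $4q$ may be replaced by $4q_0$, because $\hat x_0=0$. Consequently, for $1\le k\le n$,

$$\delta_k\le4q_0\beta(4q)^{k-1}+m_k,\qquad m_k=2\sum_{l<k}(4q)^{k-1-l}\|\varepsilon_l\|,\qquad\sum_{k=1}^nm_k\le3L_0R^2. \tag{3.7}$$

In particular $\sum_{k\le n}\delta_k\le(1+\frac1{24}+\frac38)\beta\le\frac32\beta$.

*Step 4: the length of the path.* For $k\le n$ write $T_k=F'(x_k)v_k$ with $v_k\in V$. Then $\|v_k\|\le\frac43\delta_k$ by (2.2), and $x_{k+1}-x_k=F'(x_k)^+F'(x_k)v_k$. By (2.3),

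$$s_k\le\tfrac43(1+D^2L_0\rho_k)\,\delta_k. \tag{3.8}$$

Thus $\rho_{k+1}\le(1+\frac43D^2L_0\delta_k)\rho_k+\frac43\delta_k$, with $\rho_0=0$. Using (3.7) and (3.3), we obtain

$$\rho_{n+1}\le\frac43\Big(\sum_{k=0}^n\delta_k\Big)\prod_{k=1}^n\Big(1+\frac43D^2L_0\delta_k\Big)\le2\beta\,\Gamma(4\beta)\,e^{4(DL_0R)^2}\le R.$$

So (3.4) holds for all $n$.

*Step 5: the limit.* By (3.4), the sequence converges to a point $x^*$, and the first part of (3.2) holds. Since $F'(x_k)^TF(x_k)=-F'(x_k)^TT_k\to0$, we have $F(x^*)\perp\operatorname{Im}F'(x^*)$, which is (1.1). Lemma 2.5, applied to $x^*$, gives a solution $\hat x^*$ with $\|\hat x^*\|\le3\beta$.

Finally, (3.5), (3.8) and (3.3) give

$$\|\varepsilon_k\|\le2L_0Rs_k\le\tfrac83\big(\tfrac1{30}+\tfrac1{900}\big)\delta_k\le\tfrac1{10}\delta_k.$$

Hence $\delta_{k+1}\le\delta_k/4$ by (3.6), while $s_k\le2D\delta_k$ by (3.8). This proves the second part of (3.2). $\square$

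We now show that the criterion and the radius can be improved only in their numerical constants.

**Theorem 3.3.** *Fix any norms on $\mathcal X$ and $\mathcal Y$, a rank $1\le r<\min\{i,j\}$, and numbers $0<L_0\le L$ and $\beta>0$.*

(i) *If $\Theta\beta\ge2\cdot10^6$, there is $F$ satisfying* (C) *on $\mathcal X$ whose Newton sequence either enters a cycle of period two or tends to infinity.*

(ii) *If $\Theta\beta\le1/100$, there is $F$ satisfying* (C) *on $\mathcal X$ whose Newton limit satisfies $\|x^*-x_0\|\ge10^{-5}\beta\,\Gamma(10^{-5}\beta)$.*

*In both cases $F'$ has rank $r$ everywhere. If $r=1$, then also $K\le3$.*

*Proof.* Take $x_0=0$ and put

$$\lambda=\frac{L_0}{1000},\quad\mu=\frac L{1000},\quad\alpha=\frac\beta{13},\qquad u=D\lambda\alpha,\quad w=E^2u^2,\quad\bar q=E^2\mu\alpha.$$

*Step 1: the form of the examples.* Take $a_1,a_2,b_1,b_2$ from Lemma 2.6. Let $\xi(x)=\langle a_1,x\rangle$ and $\omega(x)=\langle a_1+Da_2,x\rangle$, so that $|\xi(x)|\le\|x\|$ and $|\omega(x)|\le2\|x\|$. For $r=1$ we use

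$$F=c\circ G,\qquad G(x)=\xi(x)+H(\omega(x)),\qquad c(z)=\psi(z)\,b_1+\frac{z-z_*}{E}\,b_2.$$

Here $H$ and $\psi$ are real $C^1$ functions with $H(0)=H'(0)=\psi'(0)=0$ and $\psi(0)=\alpha$, and $0\le z_*\le\alpha$.

With $\gamma=H'(\omega(x))$ we have $\nabla G(x)=(1+\gamma)a_1+D\gamma a_2$. Neither this vector nor $c'$ vanishes, so $F'$ has rank one everywhere. The Newton step at $x$ is

$$\Delta(G(x))\,\frac{\nabla G(x)}{|\nabla G(x)|^2},\qquad\Delta(z)=\frac{z_*-z-E^2\psi(z)\psi'(z)}{1+E^2\psi'(z)^2}. \tag{3.9}$$

Since $F'(0)=E^{-1}b_2a_1^T$ and $F'(0)^+=Ea_1b_2^T$, Lemma 2.6 gives

$$\|F'(0)\|\le1,\qquad\|F'(0)^+\|\le3,\qquad\|F(0)\|\le4\alpha.$$

Therefore (C) holds as soon as

$$\|F'(x)-F'(0)\|\le323\lambda\|x\|,\qquad\|F'(x)-F'(y)\|\le323\mu\|x-y\|. \tag{3.10}$$

For $r>1$ choose a linear map $S$ of rank $r-1$ with $Sa_1=Sa_2=0$ and $\operatorname{Im}S\perp b_1,b_2$. This is possible because $r-1\le\min\{i,j\}-2$. Replace $F$ by $F+\Lambda S$. The new derivative has rank $r$, and its Moore–Penrose inverse is $F'(x)^++\Lambda^{-1}S^+$. The iterates stay in the span of $a_1,a_2$ and are unchanged. For large $\Lambda$ the inverse at $0$ has norm at most $3.05$, so (3.10) still implies (C). It remains to treat $r=1$.

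*Step 2: the case $\bar q>1/3$.* By (3.1), this occurs only in (i). Let $\phi(y)=y\max\{1-|y|,0\}^2$. Then $|\phi'|\le1$, and $\phi'$ is $4$-Lipschitz. For small $\eta>0$ put

$$H=0,\qquad z_*=\alpha,\qquad\delta=\frac{E^2\alpha\eta}{1+E^2\eta^2},\qquad\psi(z)=\alpha-\eta\delta\,\phi\Big(\frac{z-\alpha}\delta\Big).$$

If $\eta$ is small enough, then $\delta\le\alpha/2$ and $|\psi'(z)|\le2\eta|z|/\alpha\le\lambda|z|$. Moreover, $\psi'$ then has Lipschitz constant at most $4\eta/\delta\le12\mu$. So (3.10) holds.

By (3.9), $\Delta(0)=\alpha$, $\Delta(\alpha)=\delta$ and $\Delta(\alpha+\delta)=-\delta$. The iterates $x_1,x_2,\dots$ therefore alternate between $\alpha a_1$ and $(\alpha+\delta)a_1$.

From now on $\bar q\le1/3$.

*Step 3: the curve.* Let $\ell=\lambda\alpha/\mu\le\alpha$. Put

$$\psi(z)=\alpha-\tfrac\mu2\max\{z-\alpha+\ell,0\}^2\quad(z\le\alpha),\qquad z_*=\alpha-E^2\mu\ell\,\psi(\alpha),$$

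and continue $\psi$ by its tangent line for $z>\alpha$. Then $\frac23\alpha\le z_*\le\alpha$. The function $\psi'$ is $\mu$-Lipschitz, and $|\psi'(z)|\le\lambda\min\{|z|,\alpha\}$.

Let $\chi(y)=y(\alpha-\mu y^2/2)$. Since $\mu\alpha\le1/3$, we have $\alpha/2\le\chi'\le\alpha$ on $[0,\ell]$. For $t\ge0$, the numerator of $\Delta(\alpha-t)$ equals

$$t-E^2\mu\big(\chi(\ell)-\chi(\max\{\ell-t,0\})\big).$$

It lies between $t-\bar q\min\{t,\ell\}$ and $t-\frac{\bar q}2\min\{t,\ell\}$. The denominator lies in $[1,10/9]$. Hence

$$\tfrac t2\le\Delta(\alpha-t)\le t-\tfrac{\bar q}2\min\{t,\ell\}. \tag{3.11}$$

*Step 4: the function $H$.* The step (3.9) changes $\omega$ by $M(\gamma)\Delta(G(x))$, where

$$M(\gamma)=\frac{1+\gamma+D^2\gamma}{(1+\gamma)^2+D^2\gamma^2}.$$

For $0\le\gamma\le1/D$ we have

$$M(\gamma)\ge\frac1{1+\gamma}\ge\frac12,\qquad M(\gamma)\ge\frac{D^2\gamma}5. \tag{3.12}$$

We first prescribe the orbit and then interpolate. Starting from $t_0=\alpha$ and $\omega_0=0$, define

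$$\gamma_k=\min\{\lambda\omega_k,1/D\},\qquad\Delta_k=\Delta(\alpha-t_k),\qquad d_k=M(\gamma_k)\Delta_k,$$

$$\theta_k=\min\{\Delta_k,\lambda d_k^2\},\qquad\omega_{k+1}=\omega_k+d_k,\qquad t_{k+1}=t_k-\Delta_k+\theta_k.$$

By (3.11), $0<t_{k+1}\le t_k$ and $d_k>0$. Let $H=0$ on $(-\infty,0]$, and for $0\le y\le1$ put

$$H'(\omega_k+yd_k)=\gamma_k+(\gamma_{k+1}-\gamma_k)(3y^2-2y)-\frac{6\theta_k}{d_k}\,y(1-y).$$

The pieces join continuously. Since $0\le\gamma_{k+1}-\gamma_k\le\lambda d_k$ and $\theta_k\le\lambda d_k^2$, the function $H'$ is $10\lambda$-Lipschitz. Since $\theta_k/d_k\le2$ by (3.12), we also have $|H'|\le4$. If $\lim\omega_k$ is finite, continue $H'$ beyond that point by its limiting value.

It follows that $\|G'\|\le9$, that $|G(x)|\le9\|x\|$, and that $G'$ is $40\lambda$-Lipschitz. By Step 3, $\|c'\|\le2$, $\|c'(z)-c'(0)\|\le3\lambda|z|$, and $c'$ is $3\mu$-Lipschitz. As $F'=c'(G)\,G'$ and $3\cdot9^2+2\cdot40=323$, the bounds (3.10) hold.

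By construction,

$$H'(\omega_k)=\gamma_k,\qquad H(\omega_{k+1})-H(\omega_k)=\gamma_kd_k-\theta_k.$$

Suppose that $\omega(x_k)=\omega_k$ and $G(x_k)=\alpha-t_k$, as is true for $k=0$. Then (3.9) gives $\omega(x_{k+1})=\omega_{k+1}$ and

$$G(x_{k+1})-G(x_k)=\langle\nabla G(x_k),x_{k+1}-x_k\rangle-\theta_k=\Delta_k-\theta_k.$$

So both identities hold for all $k$. In particular $\|x_k\|\ge\omega_k/2$.

*Step 5: growth of the steps.* Put

$$\sigma_k=D\lambda d_k,\qquad\tau_k=D^2\lambda t_k,\qquad p_k=\frac w{20}\Big(\frac{\bar q}2\Big)^{k-1}.$$

By (3.11), $t_k\ge\ell(\bar q/2)^k$. Since $D^2\lambda\ell\bar q=w$, we obtain from (3.11) and (3.12)

$$\sigma_0\ge\frac u2,\qquad\tau_0\ge u,\qquad\tau_k\ge10p_k,\qquad\sigma_k\ge\frac{\tau_k}{10}\min\{1,D\lambda\omega_k\}\quad(k\ge1). \tag{3.13}$$

Note that $D\lambda\omega_k\ge\sigma_{k-1}$. Also, either $t_{k+1}=t_k$ or $t_{k+1}\ge\lambda d_k^2$, so $\tau_{k+1}\ge\min\{\tau_k,\sigma_k^2\}$. Hence the property

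$$\sigma_k\ge10\quad\text{and}\quad\tau_k\ge100 \tag{3.14}$$

passes from $k$ to $k+1$. If it holds once, then $\omega_k\to\infty$ and $\|x_k\|\to\infty$.

*Step 6: proof of* (i). By (1.3),

$$W_n:=u\,w^n\,\bar q^{\,n(n-1)/2}=\Big(\frac{\Theta_n\beta}{13000}\Big)^{(n+1)(n+2)/2}.$$

Since $\Theta\beta>1.3\cdot10^6$, there is a least $n$ with $W_n>100^{(n+1)(n+2)/2}$. If $n=0$, then $u>100$, and (3.14) holds for $k=0$.

Let $n\ge1$. Then $w\bar q^{\,n-1}=W_n/W_{n-1}>100^{n+1}$. So $p_k\ge p_n\ge10$ and $\tau_k\ge100$ for $1\le k\le n$. If $\sigma_{k-1}\ge1$ for one of these $k$, then (3.14) holds for that $k$. Otherwise (3.13) gives

$$\sigma_n\ge\frac u2\,p_1\cdots p_n=\frac{W_n}{2\cdot20^n\,2^{n(n-1)/2}}\ge\frac{W_n}{5^{(n+1)(n+2)/2}}\ge20,$$

and (3.14) holds for $k=n$. This proves (i).

*Step 7: proof of* (ii). Theorem 3.2 applies to the system just constructed. So $x_k\to x^*$, and $D\lambda\omega_k\le2D\lambda R\le1$. By (3.13), $\omega_1\ge\alpha/2$ and $\omega_{k+1}\ge(1+p_k)\omega_k$ for $k\ge1$. Therefore

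$$\|x^*\|\ge\frac\alpha4\prod_{k\ge0}\Big(1+\frac w{20}\Big(\frac{\bar q}2\Big)^k\Big)\ge10^{-5}\beta\,\Gamma(10^{-5}\beta).\qquad\square$$

**Remark 3.4.** The examples satisfy (C) on the whole space, so assuming (C) on a larger ball cannot weaken the criterion by more than an absolute factor. For $r=1$, a bound $K\le3$ cannot do so either. For $r>1$ our examples may have large $K$, and we make no claim about criteria that restrict $K$.

## 4. SPECIAL CASES AND APPLICATIONS

We first compare singular systems with systems of full rank.

**Proposition 4.1.** *Let $\Theta^\circ=E^2L$ if $r=i<j$, and $\Theta^\circ=DL_0$ if $r=j<i$. If $\Theta^\circ\beta\le1/100$, then* (1.2) *converges for every $F$ satisfying* (C) *on $\mathcal X$. If $\Theta^\circ\beta\ge2\cdot10^6$, it fails to converge for some such $F$.*

*Proof.* **Case $r=i<j$.** In the proof of Theorem 3.2, the distortion $D$ enters only through (2.3). Now $F'(x)^+F'(x)=I$, so $D$ may be replaced by $1$. By (3.1), $\Theta$ then becomes $E^2L$.

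For the converse use Step 2 of the proof of Theorem 3.3, which does not involve $a_2$. Take $a_1$ with $|a_1|=\|a_1\|=1$, and $S$ of rank $i-1$ with $Sa_1=0$ and $\operatorname{Im}S\perp b_1,b_2$.

**Case $r=j<i$.** Here $N_k=0$, so neither (2.4) nor the constant $L$ is needed. By (2.2), $\|B(x)^+\|\le(1-L_0\|x\|)^{-1}$, so (2.5) holds with $E=1$. We may thus replace $E$ by $1$ and $L$ by $L_0$, and $\Theta$ becomes $DL_0$.

For the converse take $c(z)=(z-\alpha)b_2/E$, where $b_2$ is any unit vector if $j=1$. Then $\Delta(\alpha-t)=t$. Define $H$ as in Step 4 of the proof of Theorem 3.3. Take $S$ of rank $j-1$ with $Sa_1=Sa_2=0$ and $\operatorname{Im}S\perp b_2$. The construction of $H$ and the persistence of (3.14) use only $t/2\le\Delta(\alpha-t)\le t$. Since $u>100$, (3.14) holds for $k=0$. $\square$

**Application 4.2 (the center-Lipschitz constant).** Let $1\le r<\min\{i,j\}$. Formula (1.3) can be written as

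$$\Big(\frac{\Theta_n}{E^2L}\Big)^{(n+1)(n+2)/2}=\frac1E\Big(\frac{DL_0}{EL}\Big)^{2n+1}.$$

Hence $\Theta=E^2L$ exactly when $DL_0\le EL$. This always holds if $D\le E$, and in particular for the Euclidean norms. In such norms the use of $L_0$, which is the main device of [1], can enlarge the optimal range of $\beta$ by at most an absolute factor, however small $L_0/L$ is.

If $E=1$, on the other hand, then $\Theta=\max\{DL_0,L\}$. The gain from $L_0$ then has order $\min\{D,L/L_0\}$, which can be arbitrarily large.

**Application 4.3 ($\ell_p$-norms).** Give $\mathbb R^i$ and $\mathbb R^j$ the standard inner products and the $\ell_p$-norms, $1\le p\le\infty$. With $\vartheta=|1-2/p|$ we have $D=i^{\vartheta/2}$ and $E=j^{\vartheta/2}$. Let $L_0=L$, and let $h^*$ be the supremum of the values of $L\beta$ for which (C) on $\mathbb R^i$ implies convergence.

For a singular system write $j=i^\nu$. Then $\Theta_n=L\,i^{\vartheta\kappa_n(\nu)}$, where

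$$\kappa_n(\nu)=\frac{2n+1}{(n+1)(n+2)}+\frac{n\nu}{n+2},\qquad\kappa_{n+1}(\nu)-\kappa_n(\nu)=\frac{2}{(n+2)(n+3)}\Big(\nu-\frac n{n+1}\Big).$$

So $\kappa=\sup_n\kappa_n$ equals $\nu$ for $\nu\ge1$. On $[0,1)$ its graph is the polygon with vertices

$$\Big(\frac n{n+1},\frac{n+1}{n+2}\Big),\qquad n=0,1,2,\dots,$$

which all lie on the hyperbola $\kappa=1/(2-\nu)$. Up to absolute factors we obtain the following values. The first row is the classical case [9].

| Rank | Order of $h^*$ |
|---|---|
| $r=i=j$ | $1$ |
| $r=j<i$ | $i^{-\vartheta/2}$ |
| $r=i<j$ | $j^{-\vartheta}$ |
| $1\le r<i\le j$ | $j^{-\vartheta}$ |
| $1\le r<j=i^\nu<i$ | $i^{-\vartheta\kappa(\nu)}$ |

The location of the limit also changes. Take a singular system with $p=1$, $i=j^2$ and $L\beta=i^{-2/3}/100$. Then $\Theta\beta=1/100$ and $(DEL\beta)^2=10^{-4}i^{1/6}$. By Theorem 3.3(ii), the limit can lie at a distance of order $i^{1/6}\beta$ from $x_0$, although $\|x_1-x_0\|\le\beta$ and a solution exists within $3\beta$.

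It is known that (1.2) need not find the solution of least norm [12]. Here even the estimate $\|x^*-x_0\|\le b\|x_1-x_0\|$ of [1] fails, for every fixed $b$, once $i$ is large.

We close with a counterexample of small dimension. It is a large-residual problem of the familiar kind (see [5, Section 10.2]), whose $\ell_1$ data are nevertheless small.

**Example 4.4.** In [1, Example 4.2], split the first equation into twenty equal parts and add a constant to the second. This gives $F:\mathbb R^2\to\mathbb R^{21}$,

$$F(x)=\Big(\frac t{20},\dots,\frac t{20},\ 0.0500015+\frac{t^2}2\Big)^T,\qquad t=x^{(1)}-x^{(2)}.$$

The derivative has rank one everywhere. Use the $\ell_1$-norms and take $x_0=(0.001,0)^T$. Then

$$\|F'(x_0)^+\|=\frac1{1.00002},\qquad\|F'(x_0)\|=1.001,\qquad\|F(x_0)\|=0.051002.$$

We may take $L_0=L=1$, and we have $K\le1.001$ and $h:=L\beta\le0.0511$.

For the ratio $a=1/2$, the hypotheses of [1, Theorem 3.3] are $3h<1$ and

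$$\frac h{2(1-2h)}+\frac{1+\sqrt5}2\cdot\frac{h\,(1+3K+\frac92h)}{(1-2h)(1-3h)}\le\frac12.$$

The left side is less than $0.49$, so both hold. However, (1.2) preserves $x^{(1)}+x^{(2)}$ and acts on $t$ by

$$t\mapsto t\,\frac{t^2/2-0.0500015}{0.05+t^2}.$$

This map exchanges $0.001$ and $-0.001$. The iterates therefore alternate between $(0.001,0)^T$ and $(0,0.001)^T$.

Thus that theorem cannot be used in the $\ell_1$-norm. The example does not contradict its Euclidean version, nor the convergence of the particular iteration in [1, Example 4.2].

## CONCLUSION

For singular systems with Lipschitz and center-Lipschitz constants measured in arbitrary norms, smallness of $\Theta\beta$ is necessary and sufficient for guaranteed convergence of Newton's method, up to an absolute factor. This requirement can be stronger, by an unbounded factor, than the requirements for surjective and injective derivatives taken together. The exact numerical constants and the extension to Lipschitz conditions with averages remain open.

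## REFERENCES

1. Argyros, I.K. & Hilout, S.: Semilocal convergence of Newton's method for singular systems with constant rank derivatives. *J. Korean Soc. Math. Educ. Ser. B Pure Appl. Math.* **18** (2011), 97–111.
2. Ben-Israel, A.: A Newton–Raphson method for the solution of systems of equations. *J. Math. Anal. Appl.* **15** (1966), 243–252.
3. Ben-Israel, A. & Greville, T.N.E.: *Generalized Inverses. Theory and Applications*. Second edition. Springer, New York, 2003.
4. Dedieu, J.P. & Kim, M.-H.: Newton's method for analytic systems of equations with constant rank derivatives. *J. Complexity* **18** (2002), 187–209.
5. Dennis, J.E. & Schnabel, R.B.: *Numerical Methods for Unconstrained Optimization and Nonlinear Equations*. Prentice-Hall, Englewood Cliffs, 1983.
6. Gonçalves, M.L.N. & Oliveira, P.R.: Convergence of the Gauss–Newton method for a special class of systems of equations under a majorant condition. *Optimization*, DOI 10.1080/02331934.2013.778854; arXiv:1206.4103.
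7. Häußler, W.M.: A Kantorovich-type convergence analysis for the Gauss–Newton-method. *Numer. Math.* **48** (1986), 119–125.
8. Hu, N., Shen, W. & Li, C.: Kantorovich's type theorems for systems of equations with constant rank derivatives. *J. Comput. Appl. Math.* **219** (2008), 110–122.
9. Kantorovich, L.V. & Akilov, G.P.: *Functional Analysis*. Pergamon Press, Oxford, 1982.
10. Li, C., Hu, N. & Wang, J.: Convergence behavior of Gauss–Newton's method and extensions of the Smale point estimate theory. *J. Complexity* **26** (2010), 268–295.
11. Nashed, M.Z. & Chen, X.: Convergence of Newton-like methods for singular operator equations using outer inverses. *Numer. Math.* **66** (1993), 235–257.
12. Pes, F. & Rodriguez, G.: The minimal-norm Gauss–Newton method and some of its regularized variants. *Electron. Trans. Numer. Anal.* **53** (2020), 459–480.
13. Polyak, B. & Tremba, A.: New versions of Newton method: step-size choice, convergence domain and under-determined equations. arXiv:1703.07810.
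14. Wedin, P.-Å.: Perturbation theory for pseudo-inverses. *BIT* **13** (1973), 217–232.
15. Xu, X. & Li, C.: Convergence criterion of Newton's method for singular systems with constant rank derivatives. *J. Math. Anal. Appl.* **345** (2008), 689–701.
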